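\documentclass{amsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{url}
\usepackage[title]{appendix}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LBD}{\mathrm{LBD}}
\newcommand{\UBD}{\mathrm{UBD}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[OA without Constraint Qualifications]{Outer Approximation without Constraint Qualifications or Cycling}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The outer approximation algorithm for convex mixed-integer nonlinear programs visits each integer assignment at most once, provided that its continuous subproblems satisfy a constraint qualification and are solved exactly. Tamm and Kronqvist recently showed that, with extended cutting planes as a fallback, a constraint qualification is needed only at the optimal assignments. Their result gives no bound on the number of iterations. In this paper, we remove the constraint qualification altogether and recover the classical bound. For a problem with $m$ general integer variables, we construct one linear inequality in the original variables that is valid for the mixed-integer feasible set and tight at a given assignment. The construction uses lattice basis reduction and the primal solutions of at most $m(m+1)$ continuous convex problems. It needs neither multipliers nor derivatives. With exact solutions of these problems, the algorithm closes the optimality gap exactly. For a gap of $\delta>0$, it is enough to solve them to an explicit accuracy that is proportional to $\delta$ and independent of the nonlinear constraints. Examples show that gradient cuts cannot close the gap in this generality, and that the fallback algorithm admits no iteration bound in terms of the dimensions and the number of assignments.
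\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}
A mixed-integer nonlinear program (MINLP) is called convex if it becomes a convex problem when integrality is dropped. A standard method for this class is the outer approximation (OA) algorithm of Duran and Grossmann \cite{duran} and Fletcher and Leyffer \cite{fletcher}. It alternates between a mixed-integer linear programming (MILP) relaxation, which proposes an integer assignment, and a nonlinear programming (NLP) subproblem, in which that assignment is fixed. The constraints are then linearized at the NLP solution. Generalized Benders decomposition \cite{geoffrion}, the extended cutting plane (ECP) algorithm \cite{westerlund} and the extended supporting hyperplane algorithm \cite{esh} also refine a MILP relaxation by linear cuts.

The classical analysis shows that OA processes no assignment twice. It relies on a constraint qualification for the feasible NLP subproblems, and extensions of OA make similar assumptions. The conic algorithms in \cite{lubin,coey} assume strong duality or well-posed subproblems. For nonsmooth problems, Luo and Mehrotra \cite{luo} use a decomposition of normal cones under a relative interior condition, and Wei, Liu and Zeng \cite{wei} assume Slater's condition. Errors in the NLP solutions were studied by Li and Vicente \cite{li}, who incorporate the residuals of the inexact solutions in the cuts.

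The closest earlier work is that of Tamm and Kronqvist \cite{tamm}. They explain how a failed constraint qualification, or a small error in an NLP solution, can make an assignment reappear, which is called cycling. Their main theorem states that OA combined with ECP cuts is finitely convergent if a constraint qualification holds at the optimal integer assignments. The theorem assumes differentiable constraints and exact NLP solutions. It does not bound the number of iterations, and the authors doubt that a bound exists for their algorithm.

In this paper, we replace the ECP fallback by a different linear cut, which we call a proximal cut, and strengthen this theorem in three ways. First, no constraint qualification is required at any assignment, and the constraints need not be differentiable. Second, no assignment is processed twice, so the number of iterations is at most the number of assignments. Third, the same bound holds for non-exact NLP solutions and a positive optimality tolerance, with a required accuracy that does not depend on the nonlinear constraints. The price is at most $m(m+1)$ additional continuous convex problems in each iteration where the ordinary cuts are insufficient, where $m$ is the number of integer variables.

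Finite termination alone could be enforced by branching or by no-good cuts. As discussed in \cite{tamm}, no-good cuts need additional binary variables for general integers and complicate the lower bound. Our MILP subproblem keeps its original variables and remains a relaxation of the MINLP. Related cuts are known in Benders decomposition. For binary variables, the integer L-shaped cut \cite{laporte} is linear, valid and tight without any duality assumption, so our contribution concerns general integer variables. For these, the reverse norm cuts of \cite{ahmed} and the ReLU cuts of \cite{deng} are nonlinear, and the linear Lagrangian cuts of \cite{zou} are computed from subproblems that retain integrality. Strengthening Benders cuts by requiring validity only at integer points is also the idea of \cite{fang,hamming}. To our knowledge, it was not known that a tight linear cut can always be computed from a number of continuous convex problems depending only on $m$.

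Our construction borrows several ideas. Obtaining a subgradient from a proximal point goes back to Moreau \cite{moreau}. Reducing the dimension by simultaneous Diophantine approximation is a technique from \cite{gls,frank}; see also \cite{jiang}, and \cite{dadush} for its use with cuts for convex sets. The resulting chain of subspaces resembles facial reduction \cite{borwein}, but it lies in the space of the integer variables.

Section~\ref{sec:background} fixes the notation and introduces a running example. Section~\ref{sec:CQ} shows the limits of gradient cuts when constraint qualifications fail. Section~\ref{sec:non-exact} specifies what we require of the NLP solver. Section~\ref{sec:theory} contains the two main results, the construction of the cut and the convergence theorem. Section~\ref{sec:conclusion} concludes the paper.

\section{Background}\label{sec:background}
The problem studied is
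\begin{equation}\label{eq:P}\tag{$P$}
    \begin{array}{rl}
        \min & f(x,y)=c^\top x+d^\top y\\
        \text{s.t.} & g(x,y)\leq 0,\\
        & x\in\X,\ y\in\Y.
    \end{array}
\end{equation}
Here $\X\subset\R^n$ is a nonempty polytope, $\Y\subset\Z^m$ is nonempty and finite, $m\geq1$, and the components of $g\colon\R^{n+m}\to\R^p$ are convex, hence continuous. This is the setting of \cite{tamm} without differentiability. Since $g$ can be a distance function, any closed convex constraint set is allowed. We write $\F$ for the feasible set and $f^*$ for the optimal value, with $f^*=+\infty$ if $\F$ is empty. A linear inequality is \emph{valid} if it holds on $\F$.

For $y\in\R^m$, the NLP subproblem and its value are given by
\begin{equation}\tag{NLP($y$)}
    \varphi(y)=\min\{c^\top x\colon g(x,y)\leq0,\ x\in\X\},
\end{equation}
where $\varphi(y)=+\infty$ if the subproblem is infeasible. The function $\varphi$ is convex, but it need not have a subgradient at every point where it is finite.

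Norms without a subscript are Euclidean. Let $c_0=\min_{x\in\X}c^\top x$, and fix a number $B>0$ and an integer $D\geq1$ such that
\begin{equation*}
    \|c\|\leq B,\qquad \max_{x\in\X}c^\top x\leq c_0+B,\qquad \max_{y,y'\in\Y}\|y-y'\|_\infty\leq D.
\end{equation*}
Put $C=[-D,D]^m$ and $W=C\cap\Z^m$, so that $W$ contains all differences of assignments. We will use the constants
\begin{equation}\label{eq:constants}
    R=mD,\qquad N=2^{m^2}(4R)^m,\qquad Q=2mN,\qquad K=64QR.
\end{equation}
None of them depends on $g$. Note that $\|w\|\leq\|w\|_1\leq R$ for $w\in C$, and that $\log K=O(m^2+m\log D)$.

If $g_i$ is differentiable, its gradient cut at a point $\bar z$ is the inequality $g_i(\bar z)+\nabla g_i(\bar z)^\top(z-\bar z)\leq0$ in $z=(x,y)$. It is an OA cut if $\bar z$ comes from the NLP subproblem, and an ECP cut if $\bar z$ is the MILP solution.

\subsection{Running example}
We use the example of \cite{tamm} with a modified objective. For $\alpha>0$ and $\theta\in[0,1)$, it reads
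\begin{equation}\label{eq:example}
    \begin{array}{rl}
        \min & -x-\alpha y\\
        \text{s.t.} & x^2+y^2\leq1+\theta^2,\\
        & x\in[-1,1],\ y\in\{0,1\}.
    \end{array}
\end{equation}
The best objective value is $-1$ for $y=0$ and $-\theta-\alpha$ for $y=1$. Slater's condition always holds for NLP($0$), and it holds for NLP($1$) when $\theta>0$. When $\theta=0$, the only feasible point of NLP($1$) is $x=0$, and no Lagrange multiplier exists there.

\section{Constraint qualifications and gradient cuts}\label{sec:CQ}
The theorem of \cite{tamm} keeps a constraint qualification at the optimal assignments and has no iteration bound. The next two examples show that neither restriction can be removed by a better analysis of the same algorithm.

\begin{example}\label{ex:no finite}
Take $\theta=0$ and $\alpha\geq1$ in \eqref{eq:example}, so that $(0,1)$ is optimal. Let $a_1x+a_2y\leq a_0$ hold on the continuous relaxation, which is the upper half of the unit disc. If the inequality is tight at $(0,1)$, then $a_1=0$, because the circle has a horizontal tangent there. Whether tight or not, it therefore holds at $(x,1)$ for all sufficiently small $x>0$. After finitely many such cuts, the MILP value is still strictly below $f^*=-\alpha$. This applies to gradient cuts at arbitrary points. A related conic example is given in \cite{lubin}.
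\end{example}

\begin{example}\label{ex:no bound}
Take $\theta=0$ and $\alpha<1$. The only optimal assignment is $y=0$, so the assumptions of \cite{tamm} hold. The OA cut at $(0,1)$ is $y\leq1$ and has no effect. For $\xi>0$, the ECP cut at $(\xi,1)$ reduces to $x\leq\xi/2$ on the line $y=1$. Starting without cuts, the MILP returns $(2^{-j},1)$ for $j=0,1,\ldots$ as long as $2^{-j}>1-\alpha$. At least $\log_2(1/(1-\alpha))$ iterations are needed. This is unbounded as $\alpha\to1$, although $n=m=p=1$ and $|\Y|=2$.
\end{example}

By Example~\ref{ex:no finite}, we need cuts that remove part of the continuous relaxation. For a feasible assignment $\hat y$, we look for a vector $s$ such that
\begin{equation}\label{eq:goal}
    \varphi(y)\geq\varphi(\hat y)+s^\top(y-\hat y)\qquad\text{for all }y\in\Y.
\end{equation}
Then $c^\top x\geq\varphi(\hat y)+s^\top(y-\hat y)$ is valid, and it gives the exact lower bound at $\hat y$. If $\hat y$ is a vertex of $\conv\Y$, as every binary assignment is, a large multiple of a vector exposing $\hat y$ will do. For other assignments, the direction of $s$ has to be learned from $g$, and its length depends on the position of the integer points.

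\begin{example}\label{ex:irrational}
Minimize $-x$ subject to $x^2\leq\ell(y):=y_1+\sqrt2\,y_2$, $x\in[-1,1]$ and $y\in\{-E,\ldots,E\}^2$, where $E$ is a positive integer. The function $\varphi$ has no subgradient at $\hat y=0$, the centre of the box. If $\mu$ is the smallest positive value of $\ell$ on $\Y$, then $x\leq\ell(y)/\sqrt\mu$ is valid and tight at $\hat y$. The coefficient is determined by how close the integer points come to the line $\ell(y)=0$.
\end{example}

\section{Non-exact solutions}\label{sec:non-exact}
We say that an NLP is \emph{solved to accuracy} $\eta\geq0$ if the solver reports infeasibility when the problem is infeasible, and otherwise returns a point within distance $\eta$ of an optimal solution. The returned point need not be feasible, and no dual information is requested. The case $\eta=0$ is that of exact solutions. Linear and mixed-integer linear problems are assumed to be solved exactly, and arithmetic outside the NLP solver is exact.

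No positive accuracy is sufficient for OA cuts on all instances, even under Slater's condition. The following is a special case of the construction in \cite{tamm}.

\begin{example}\label{ex:accuracy}
Given $\eta>0$, take $0<\theta\leq\min\{\eta,1\}/2$ and $\alpha\geq1$ in \eqref{eq:example}. The solution of NLP($1$) is $x=\theta$, so the solver may return $x=-\theta$. The gradient cut at $(-\theta,1)$ is $y-1\leq\theta(x+\theta)$, which does not remove the MILP solution $(1,1)$. The lower bound remains $1-\theta\geq1/2$ below $f^*$.
\end{example}

For proximal cuts, in contrast, one accuracy will be sufficient for all $g$.

\section{Main results}\label{sec:theory}
We first show how to compute a vector $s$ satisfying \eqref{eq:goal}, up to a tolerance that may be zero. We then use the resulting cut in the OA algorithm.

\subsection{Tight cuts without constraint qualifications}\label{subsec:cut}
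Fix $\hat y\in\Y$ and a tolerance $\sigma\in[0,B]$. To treat feasible and infeasible assignments together, define
\begin{equation}\label{eq:h}
    T=\min\{\varphi(\hat y),\,c_0+2B\},\qquad h_s(w)=\varphi(\hat y+w)-T-s^\top w.
\end{equation}
Thus $T=\varphi(\hat y)$ if NLP($\hat y$) is feasible. In both cases $h_s$ is convex and $h_s(0)\geq0$. Our aim is to find $s$ with $h_s\geq-\sigma$ on $W$.

The procedure maintains a linear subspace $L$, a slope $s$ and an error bound $\varepsilon$. On $L\cap C$, the inequality $h_s\geq0$ may fail by $\varepsilon$. At the points of $W$ outside $L$, it holds with a margin large enough to absorb all later changes of $s$. Each round finds two affine minorants of $h_s$ on $L\cap C$ whose error is small compared with the difference of their slopes. Adding the mean of these slopes to $s$ creates a new margin at the integer points of $L\cap C$ outside a hyperplane, and the next round works in that hyperplane.

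Start with $L=\R^m$, $s=0$ and $\varepsilon=2B$. While $L\neq\{0\}$ and $\varepsilon>\sigma$, perform the following round.
\begin{enumerate}[(1)]
    \item Let $r=\dim L$, $\tau=2R/K^r$ and $\rho=2m\varepsilon/\tau^2$. Choose an orthonormal basis of $L$, and let $b_1,\ldots,b_{2r}$ be its vectors multiplied by $\tau$ and by $-\tau$.
    \item For $i=1,\ldots,2r$, solve the continuous convex problem
    \begin{equation}\label{eq:prox}
        \begin{array}{rl}
            \min & c^\top x-s^\top w+\frac{\rho}{2}\|w-b_i\|^2\\
            \text{s.t.} & g(x,\hat y+w)\leq0,\\
            & x\in\X,\ w\in L\cap C
        \end{array}
    \end{equation}
    to accuracy $\eta$. If the common feasible set is empty, return $s$. Otherwise, let $\tilde z_i$ be the orthogonal projection onto $L$ of the returned $w$, and put $\tilde v_i=\rho(b_i-\tilde z_i)$.
    \item If $\|\tilde v_i\|\geq\varepsilon/\tau$ for some $i$, choose such an $i$ and put $q=(\varepsilon/\tau)\tilde v_i/\|\tilde v_i\|$ and $q'=0$. Otherwise, let $q$ and $q'$ be two of the vectors $\tilde v_i$ at maximum distance from each other.
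    \item Put
    \begin{equation*}
        u=q-q',\qquad s^+=s+\tfrac12(q+q'),\qquad \varepsilon^+=4\tau\|u\|+\tfrac12\sigma.
    \end{equation*}
    If $\varepsilon^+>\sigma$, compute the vector $a$ of Lemma~\ref{lem:lattice} for $u$, and put $L^+=\{w\in L\colon a^\top w=0\}$. Otherwise put $L^+=L$. Replace $(L,s,\varepsilon)$ by $(L^+,s^+,\varepsilon^+)$.
\end{enumerate}
When the loop ends, return $s$.

The first lemma supplies the hyperplane. It is a standard use of Diophantine approximation, as in \cite{frank}. We rely on the following result of Lenstra, Lenstra and Lov\'asz \cite[Proposition~(1.39)]{lll}. Given $\bar u\in\mathbb{Q}^m$ and a rational $\kappa\in(0,1)$, one can find in polynomial time $a\in\Z^m$ and $\nu\in\Z$ such that
\begin{equation}\label{eq:LLL}
    \|a-\nu\bar u\|_\infty\leq\kappa,\qquad 1\leq\nu\leq2^{m(m+1)/4}\kappa^{-m}.
\end{equation}

\begin{lemma}\label{lem:lattice}
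For every nonzero $u\in\R^m$, there is $a\in\Z^m$ such that $a^\top u\neq0$ and
\begin{equation*}
    |u^\top w|\geq\|u\|/Q\qquad\text{for all }w\in W\text{ with }a^\top w\neq0.
\end{equation*}
It can be computed from a rounding of $u/\|u\|_\infty$ in time polynomial in $m$ and $\log D$.
\end{lemma}
\begin{proof}
We may assume that $\|u\|_\infty=1$. Round each coordinate of $u$ to a nearest multiple of $1/(4RN)$ to obtain $\bar u$, and apply \eqref{eq:LLL} with $\kappa=1/(4R)$. Then $1\leq\nu\leq N$ and $\|a-\nu u\|_\infty\leq1/(2R)$. Hence
\begin{equation*}
    |a^\top w-\nu u^\top w|\leq\tfrac12\qquad\text{whenever }\|w\|_1\leq R.
\end{equation*}
Taking $w=u$ gives $a^\top u\geq\nu\|u\|^2-1/2>0$. If $w\in W$ and $a^\top w\neq0$, then $|a^\top w|\geq1$. It follows that $|u^\top w|\geq1/(2N)\geq\|u\|/Q$, since $\|u\|\leq m$.
\end{proof}

The second lemma supplies the two minorants. It takes the place of a constraint qualification in our analysis.

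\begin{lemma}\label{lem:minorants}
Consider a round in which \eqref{eq:prox} is feasible. Assume that $h_s\geq-\varepsilon$ on $L\cap C$ and that $R\rho\eta\leq\sigma/4$. Then $q$ and $q'$ belong to $L$, have norm at most $\varepsilon/\tau$, and
\begin{equation}\label{eq:V}
    h_{s^+}(w)\geq\tfrac12|u^\top w|-\varepsilon^+\qquad\text{for all }w\in L\cap C.
\end{equation}
\end{lemma}
\begin{proof}
The claims about $q$ and $q'$ follow from steps (2) and (3). Write $h=h_s$. Since
\begin{equation*}
    \max\{q^\top w,\,q'^\top w\}=\tfrac12(q+q')^\top w+\tfrac12|u^\top w|,
\end{equation*}
it is enough to prove that
\begin{equation}\label{eq:two}
    h(w)\geq q^\top w-\varepsilon^+\quad\text{and}\quad h(w)\geq q'^\top w-\varepsilon^+\qquad\text{for all }w\in L\cap C.
\end{equation}
We will use that $\sigma<\varepsilon$, $R\geq1$ and $\tau\leq2R/K\leq1/8$.

The feasible set of \eqref{eq:prox} is compact, so an optimal solution exists. Minimizing over $x$ first shows that its $w$-part is the unique minimizer $z_i$ of $h(w)+\frac\rho2\|w-b_i\|^2$ over $L\cap C$. In particular, $h(z_i)$ is finite. Put $v_i=\rho(b_i-z_i)$. For $w\in L\cap C$ and $t\in(0,1]$, comparing $z_i$ with $z_i+t(w-z_i)$ and using the convexity of $h$ gives
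\begin{equation*}
    0\leq t\bigl(h(w)-h(z_i)\bigr)-t\,v_i^\top(w-z_i)+\tfrac\rho2t^2\|w-z_i\|^2.
\end{equation*}
Dividing by $t$ and letting $t\to0$, we obtain
\begin{equation}\label{eq:subgradient}
    h(w)\geq h(z_i)+v_i^\top(w-z_i)\qquad\text{for all }w\in L\cap C.
\end{equation}
Projection onto $L$ does not increase the distance to $z_i$, so
\begin{equation}\label{eq:error}
    \|\tilde v_i-v_i\|\leq\rho\eta\leq\frac{\sigma}{4R}.
\end{equation}
We now treat the two cases of step (3).

\emph{Case 1: $q=\lambda\tilde v_i$ with $\lambda\in(0,1]$, $\|q\|=\varepsilon/\tau$ and $q'=0$.} Here $\varepsilon^+=4\varepsilon+\sigma/2$, so the inequality for $q'$ follows from $h\geq-\varepsilon$. We have $h(z_i)\geq-\varepsilon$, $v_i^\top(b_i-z_i)\geq0$ and $\|w-b_i\|\leq2R$. Thus \eqref{eq:subgradient} and \eqref{eq:error} give
\begin{equation*}
    h(w)\geq-\varepsilon+v_i^\top(w-b_i)\geq-\varepsilon+\tilde v_i^\top(w-b_i)-\tfrac12\sigma.
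\end{equation*}
Combine this lower bound with the lower bound $-\varepsilon$, using the weights $\lambda$ and $1-\lambda$. Since $q^\top b_i\leq\varepsilon$, the result is
\begin{equation*}
    h(w)\geq-\varepsilon+q^\top(w-b_i)-\tfrac12\sigma\geq q^\top w-2\varepsilon-\tfrac12\sigma,
\end{equation*}
which proves \eqref{eq:two}.

\emph{Case 2: $\|\tilde v_i\|<\varepsilon/\tau$ for all $i$.} By \eqref{eq:error}, $\|v_i\|\leq2\varepsilon/\tau$. Hence
\begin{equation*}
    \|z_i-b_i\|=\|v_i\|/\rho\leq\tau/m,\qquad \|z_i\|\leq2\tau.
\end{equation*}
We claim that $0\in\conv\{z_1,\ldots,z_{2r}\}$. If not, there is a unit vector $\zeta\in L$ with $\zeta^\top z_i<0$ for all $i$. By the choice of the vectors $b_i$, some $i$ satisfies $\zeta^\top b_i\geq\tau/\sqrt r\geq\tau/m$. For this index $\zeta^\top z_i\geq0$, a contradiction. We can therefore write $0=\sum_i\lambda_iz_i$ with $\lambda_i\geq0$ and $\sum_i\lambda_i=1$.

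Let $\Delta=\max_{i,j}\|v_i-v_j\|$. By \eqref{eq:error} and the choice of $q$ and $q'$, we have $\Delta\leq\|u\|+\sigma/(2R)$. Fix $j$. Applying \eqref{eq:subgradient} with $w=z_j$ and using $\|z_i-z_j\|\leq4\tau$ gives
\begin{equation*}
    h(z_i)\leq h(z_j)+v_i^\top(z_i-z_j)\leq h(z_j)+v_j^\top(z_i-z_j)+4\tau\Delta.
\end{equation*}
Averaging over $i$ yields
\begin{equation*}
    0\leq h(0)\leq\sum_i\lambda_ih(z_i)\leq h(z_j)-v_j^\top z_j+4\tau\Delta.
\end{equation*}
We insert this in \eqref{eq:subgradient} for the index $j$ and use \eqref{eq:error}. For $w\in L\cap C$, we get
\begin{equation*}
    h(w)\geq v_j^\top w-4\tau\Delta
    \geq\tilde v_j^\top w-\frac\sigma4-4\tau\|u\|-\frac{2\tau\sigma}{R}
    \geq\tilde v_j^\top w-\varepsilon^+.
\end{equation*}
This holds for every $j$, and both $q$ and $q'$ are among the vectors $\tilde v_j$. Hence \eqref{eq:two} holds.
\end{proof}

The two lemmas give our first main result.

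\begin{theorem}\label{thm:cut}
Let $\hat y\in\Y$, $0\leq\sigma\leq B$ and $0\leq\eta\leq\sigma/(4BK^{2m})$. The procedure stops after at most $m$ rounds, having solved at most $m(m+1)$ problems of the form \eqref{eq:prox}. The returned vector satisfies $\|s\|\leq2BK^m$ and
\begin{equation}\label{eq:cut property}
    \varphi(y)\geq T-\sigma+s^\top(y-\hat y)\qquad\text{for all }y\in\Y.
\end{equation}
In particular, \eqref{eq:goal} holds if $\sigma=\eta=0$ and \textup{NLP($\hat y$)} is feasible.
\end{theorem}
\begin{proof}
We show that the following statements hold, with $r=\dim L$, whenever the loop condition is tested and $\varepsilon>\sigma$:
\begin{enumerate}[(a)]
    \item $h_s\geq-\varepsilon$ on $L\cap C$;
    \item $h_s\geq K^r\varepsilon$ on $W\setminus L$;
    \item $\varepsilon\leq2B\cdot9^{m-r}$.
\end{enumerate}
Initially, (a) holds because $\varphi\geq c_0\geq T-2B$, (b) is vacuous, and (c) is an equality.

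Consider a round that starts with (a)--(c). If \eqref{eq:prox} is infeasible, then $h_s=+\infty$ on $L\cap C$. Together with (b), this gives $h_s\geq0$ on $W$ for the returned vector. Assume from now on that \eqref{eq:prox} is feasible. By (c) and $m\leq R$,
\begin{equation*}
    R\rho=\frac{m\varepsilon K^{2r}}{2R}\leq B\,9^{m-r}K^{2r}\leq BK^{2m}.
\end{equation*}
Thus $R\rho\eta\leq\sigma/4$, and Lemma~\ref{lem:minorants} applies. It gives $\|s^+-s\|\leq\varepsilon/\tau$ and $\|u\|\leq2\varepsilon/\tau$, so
\begin{equation}\label{eq:growth}
    \varepsilon^+\leq8\varepsilon+\tfrac12\sigma\leq9\varepsilon.
\end{equation}
For $w\in W\setminus L$, statement (b) and $K\geq18$ now imply
\begin{equation}\label{eq:old points}
    h_{s^+}(w)\geq K^r\varepsilon-\frac{R\varepsilon}{\tau}=\tfrac12K^r\varepsilon\geq K^{r-1}\varepsilon^+.
\end{equation}

If $\varepsilon^+\leq\sigma$, the procedure returns $s^+$. In this case \eqref{eq:V} and \eqref{eq:old points} give $h_{s^+}\geq-\sigma$ on $W$.

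If $\varepsilon^+>\sigma$, then $4\tau\|u\|=\varepsilon^+-\sigma/2>\varepsilon^+/2$, and hence $\|u\|>\varepsilon^+/(8\tau)>0$. Lemma~\ref{lem:lattice} therefore applies. Since $u\in L$ and $a^\top u\neq0$, the subspace $L^+$ has dimension $r-1$. For $w\in(W\cap L)\setminus L^+$, Lemma~\ref{lem:lattice} and \eqref{eq:V} give
\begin{equation*}
    h_{s^+}(w)\geq\frac{\|u\|}{2Q}-\varepsilon^+
    \geq\Bigl(\frac{1}{16Q\tau}-1\Bigr)\varepsilon^+
    =(2K^{r-1}-1)\varepsilon^+\geq K^{r-1}\varepsilon^+.
\end{equation*}
Together with \eqref{eq:old points}, this proves (b) for $(L^+,s^+,\varepsilon^+)$. Statement (a) follows from \eqref{eq:V}, and (c) from \eqref{eq:growth}. The induction is complete.

The remaining way to stop is with $L=\{0\}$ and $\varepsilon>\sigma$. Then (b) and $h_s(0)\geq0$ give $h_s\geq0$ on $W$. In all cases $h_s\geq-\sigma$ on $W$ for the returned vector, which implies \eqref{eq:cut property}.

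There is at most one round for each $r\in\{1,\ldots,m\}$, so at most $\sum_{r=1}^m2r=m(m+1)$ problems are solved. By (c), the round in dimension $r$ changes $s$ by at most
\begin{equation*}
    \frac{\varepsilon}{\tau}=\frac{\varepsilon K^r}{2R}\leq B\,9^{m-r}K^r\leq2^{r-m}BK^m.
\end{equation*}
Summing over $r$ gives $\|s\|\leq2BK^m$.
\end{proof}

The slope can be reduced afterwards without further access to $g$, by solving a quadratic program with $|\Y|$ linear constraints. This step is not needed for convergence, but it identifies the correct order of magnitude for fixed $m$.

\begin{proposition}\label{prop:slope}
Let $s$ satisfy \eqref{eq:cut property}, and let $\bar s$ be the vector of minimum norm such that
\begin{equation}\label{eq:min norm}
    \bar s^\top w\leq\max\{s^\top w,\,-2B\}\qquad\text{for all }w\in\Y-\hat y.
\end{equation}
Then $\bar s$ satisfies \eqref{eq:cut property} and $\|\bar s\|\leq2m^mBD^{m-1}$. Conversely, for every $m$ and every even $D$, there is an instance with $B=2$ and a feasible assignment $\hat y$ for which \eqref{eq:goal} implies $\|s\|\geq(D/2)^{m-1}$.
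\end{proposition}
\begin{proof}
The system \eqref{eq:min norm} is feasible, since $s$ solves it. For $w\in\Y-\hat y$, the number $\varphi(\hat y+w)-T+\sigma$ is at least $s^\top w$ and at least $-2B$. Hence $\bar s$ satisfies \eqref{eq:cut property}.

Suppose that $\bar s\neq0$. By the optimality conditions for linear constraints and Carath\'eodory's theorem, $\bar s=-\sum_{i=1}^k\lambda_iw_i$, where $\lambda_i\geq0$ and $w_1,\ldots,w_k$ are linearly independent vectors whose constraints are active. Since $\bar s^\top w_i\geq-2B$, we get $\|\bar s\|^2\leq2B\sum_i\lambda_i$. The Gram determinant of $w_1,\ldots,w_k$ is a positive integer, and any $k-1$ of these vectors span a parallelepiped of volume at most $R^{m-1}$. Thus $w_i$ has distance at least $R^{1-m}$ from the span of the others, and $\lambda_i\leq R^{m-1}\|\bar s\|$. It follows that $\|\bar s\|\leq2mBR^{m-1}=2m^mBD^{m-1}$.

For the converse, let $E=D/2$, $\Y=\{-E,\ldots,E\}^m$, $\X=[-1,1]$, $c=1$, $\hat y=0$ and $g(x,y)=\sum_iE^{i-1}y_i-x$. With $e_i$ denoting the coordinate vectors, we have $\varphi(0)=0$, $\varphi(-e_1)=-1$ and $\varphi(Ee_i-e_{i+1})=0$. Hence \eqref{eq:goal} implies $s_1\geq1$ and $s_{i+1}\geq Es_i$, so $s_m\geq E^{m-1}$.
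\end{proof}

\begin{example}
Consider \eqref{eq:example} with $\theta=0$, $\hat y=1$, $\sigma=0$, $B=2$ and $D=1$. Every feasible $w$ in \eqref{eq:prox} is nonpositive, so the centre $b_i=\tau$ gives $\tilde v_i\geq\rho\tau=2\varepsilon/\tau$. Choosing this index in step (3) gives $q=2K$ and $q'=0$, and the procedure returns $s=K$. The cut is $x\leq K(1-y)$, which Proposition~\ref{prop:slope} reduces to $x\leq4(1-y)$. Either cut closes the gap in Examples~\ref{ex:no finite} and~\ref{ex:no bound}.
\end{example}

\subsection{Finite convergence of OA without constraint qualifications}\label{subsec:convergence}
Fix an optimality tolerance $\delta\in[0,B]$. The algorithm maintains the feasible set $\Omega$ of the MILP subproblem and an upper bound $\UBD$. Initially $\Omega=\X\times\Y$ and $\UBD=+\infty$. The following steps are repeated; pseudocode is given in Appendix~\ref{app:algorithm}.
\begin{enumerate}[(i)]
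    \item If $\Omega$ is empty, stop. Otherwise minimize $f$ over $\Omega$, and let $\LBD$ be the optimal value and $\hat y$ the integer part of a solution. If $\LBD\geq\UBD-\delta$, stop.
    \item Solve NLP($\hat y$) to accuracy $\eta$. If it is infeasible, put $\beta=c_0+3B/2$. Otherwise, let $\hat x$ be the returned point and put $\beta=c^\top\hat x-3\delta/4$. In the latter case, if $f(\hat x,\hat y)+\delta/4<\UBD$, set $\UBD=f(\hat x,\hat y)+\delta/4$ and store $(\hat x,\hat y)$ as the incumbent.
    \item Add any finite collection of valid linear inequalities to $\Omega$, for instance the usual OA cuts. The collection may be empty.
    \item If $\Omega$ still contains a point $(x,\hat y)$ with $f(x,\hat y)<\UBD-\delta$, compute $s$ by the procedure of Subsection~\ref{subsec:cut} with $\sigma=\delta/2$, and add the \emph{proximal cut}
    \begin{equation}\label{eq:proximal cut}
        c^\top x\geq\beta+s^\top(y-\hat y).
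    \end{equation}
\end{enumerate}
The test in step (iv) is a linear program. An iteration is one complete pass through steps (i)--(iv). We can now prove the convergence theorem.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:P} under the assumptions of Section~\ref{sec:background}. Let $0\leq\delta\leq B$, and let all NLPs be solved to an accuracy
\begin{equation}\label{eq:accuracy}
    \eta\leq\frac{\delta}{8BK^{2m}}.
\end{equation}
Then the following statements hold.
\begin{enumerate}[(a)]
    \item All cuts are valid, and $\LBD\leq f^*\leq\UBD$ throughout the algorithm.
    \item No assignment enters step \textup{(ii)} twice. The algorithm stops after at most $|\Y|$ iterations, each of which solves at most $m(m+1)$ problems \eqref{eq:prox}.
    \item If \eqref{eq:P} is infeasible, the algorithm stops with $\Omega=\varnothing$. Otherwise, it stops with $\UBD-\LBD\leq\delta$, and the incumbent $(\hat x,\hat y)$ is within distance $\eta$ of a point $(x,\hat y)\in\F$ with $f(x,\hat y)\leq f^*+\delta$.
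\end{enumerate}
In particular, if \eqref{eq:P} is feasible and $\delta=\eta=0$, the algorithm stops after at most $|\Y|$ iterations with an optimal solution and $\LBD=\UBD=f^*$.
\end{theorem}
\begin{proof}
If NLP($\hat y$) is feasible, then
\begin{equation}\label{eq:value error}
    |c^\top\hat x-\varphi(\hat y)|\leq B\eta\leq\delta/4.
\end{equation}
Hence $\beta\leq\varphi(\hat y)-\delta/2=T-\sigma$, with $T$ as in \eqref{eq:h}. If NLP($\hat y$) is infeasible, then $\beta=T-B/2\leq T-\sigma$ as well. By \eqref{eq:accuracy}, Theorem~\ref{thm:cut} applies with $\sigma=\delta/2$. Every $(x,y)\in\F$ therefore satisfies
\begin{equation*}
    c^\top x\geq\varphi(y)\geq\beta+s^\top(y-\hat y).
\end{equation*}
Thus $\F\subset\Omega$ at all times, and $\LBD\leq f^*$. By \eqref{eq:value error}, every value assigned to $\UBD$ is at least $\varphi(\hat y)+d^\top\hat y\geq f^*$. This proves (a).

We claim that, at the end of an iteration with assignment $\hat y$,
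\begin{equation}\label{eq:closed}
    \Omega\text{ contains no point }(x,\hat y)\text{ with }f(x,\hat y)<\UBD-\delta.
\end{equation}
This is clear if step (iv) adds no cut. Otherwise, every $(x,\hat y)\in\Omega$ satisfies $c^\top x\geq\beta$. If NLP($\hat y$) is infeasible, no $x\in\X$ does so, since $\beta>c_0+B$. If it is feasible, then
\begin{equation*}
    f(x,\hat y)\geq\beta+d^\top\hat y=f(\hat x,\hat y)-3\delta/4\geq\UBD-\delta.
\end{equation*}
This proves \eqref{eq:closed}. The property persists, because $\Omega$ only shrinks and $\UBD$ only decreases. If $\hat y$ is found again in step (i), then $\LBD\geq\UBD-\delta$ and the algorithm stops. Together with Theorem~\ref{thm:cut}, this proves (b).

If \eqref{eq:P} is infeasible, then $\UBD$ remains $+\infty$, so the algorithm can stop only with $\Omega=\varnothing$. If \eqref{eq:P} is feasible, then $\Omega$ is never empty by (a). The algorithm thus stops with $\LBD\geq\UBD-\delta$, and an incumbent $(\hat x,\hat y)$ exists. Let $x$ be an optimal solution of NLP($\hat y$) within distance $\eta$ of $\hat x$. By \eqref{eq:value error} and (a),
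\begin{equation*}
    f(x,\hat y)\leq\UBD\leq\LBD+\delta\leq f^*+\delta,
\end{equation*}
which proves (c).
\end{proof}

Under the assumptions of \cite{fletcher}, with $\delta=0$, the usual OA cuts already ensure \eqref{eq:closed}. No proximal cut is then computed, and the algorithm is ordinary OA. If step (iii) is always omitted, it is a form of generalized Benders decomposition that uses no multipliers. For $\delta>0$, the largest $\eta$ allowed by \eqref{eq:accuracy} satisfies
\begin{equation*}
    \log(1/\eta)=\log(B/\delta)+O(m^3+m^2\log D),
\end{equation*}
regardless of whether Slater's condition holds, nearly fails, or fails.

A proximal cut also settles a whole half-space of assignments, whereas a no-good cut settles only one. The centerpoint rule of Basu and Oertel \cite{basu} therefore remains applicable without a constraint qualification. To show this, we use Doignon's theorem \cite{doignon}: a finite family of convex sets in $\R^m$ has a common integer point if every subfamily with at most $2^m$ members has one.

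\begin{corollary}\label{cor:centerpoint}
Assume in addition that $\Y=\Z^m\cap\conv\Y$, and add a proximal cut in every iteration. The assignments passed to step \textup{(ii)} can be chosen, using only $\Omega$ and $\UBD$, so that the conclusions of Theorem~\ref{thm:main}\textup{(a)} and \textup{(c)} hold and the algorithm stops after at most $2^m\ln|\Y|+1$ iterations.
\end{corollary}
\begin{proof}
Let $Z$ be the set of $y\in\Y$ for which some $(x,y)\in\Omega$ has $f(x,y)<\UBD-\delta$. This set never grows, and the algorithm stops exactly when it is empty. Suppose that $Z\neq\varnothing$, and consider the subsets $S\subset Z$ with $|S|>(1-2^{-m})|Z|$. Any $2^m$ of them share a point of $Z$. By Doignon's theorem, their convex hulls share an integer point, which belongs to $\Y$. Choose it as $\hat y$. Every closed half-space $H$ containing $\hat y$ contains at least $2^{-m}|Z|$ points of $Z$. Otherwise $Z\setminus H$ would be one of the sets $S$, although its convex hull does not contain $\hat y$.

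If NLP($\hat y$) is infeasible, \eqref{eq:proximal cut} removes from $Z$ all $y$ with $s^\top(y-\hat y)\geq0$. If it is feasible, \eqref{eq:proximal cut} implies $f(x,y)\geq\UBD-\delta+(s+d)^\top(y-\hat y)$, so it removes all $y$ with $(s+d)^\top(y-\hat y)\geq0$. After $k$ iterations, we thus have $|Z|\leq(1-2^{-m})^k|\Y|$, which is less than one when $k>2^m\ln|\Y|$. The proofs of (a) and (c) use only termination and do not depend on the choice of $\hat y$.
\end{proof}

The corollary counts iterations only, and finding a centerpoint can be expensive.

\section{Conclusion}\label{sec:conclusion}
We have shown that the classical iteration bound for outer approximation can be obtained without any constraint qualification. Theorem~\ref{thm:cut} constructs a valid linear cut that is tight at a given assignment, using at most $m(m+1)$ continuous convex problems. With this cut as a fallback, Theorem~\ref{thm:main} rules out cycling and gives termination in at most $|\Y|$ iterations. This removes the remaining constraint qualification from the convergence theorem of \cite{tamm} and adds an iteration bound. Examples~\ref{ex:no finite} and~\ref{ex:no bound} show that the ECP fallback can achieve neither.

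For a positive optimality tolerance, the result also holds with non-exact NLP solutions, at an accuracy independent of the nonlinear constraints. We have bounded the number of NLPs and the accuracy asked of them, but not the work needed to reach that accuracy or to decide feasibility, which can be large for degenerate problems. The constants in \eqref{eq:constants} are worst-case values, and we have not tested the method numerically. A practical version would have to choose $\tau$ and $\rho$ adaptively and account for the tolerances of the MILP solver.

\begin{appendices}
\section{Outer approximation with proximal cuts}\label{app:algorithm}
Algorithm~\ref{algo:main} restates the method of Subsection~\ref{subsec:convergence}. Every NLP is solved to the accuracy \eqref{eq:accuracy}.

\begin{algorithm}[H]
\caption{Outer approximation with proximal cuts}\label{algo:main}
\begin{algorithmic}[1]
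\STATE \textbf{Initialization:} Choose $\delta\in[0,B]$. Set $\Omega=\X\times\Y$ and $\UBD=+\infty$.
\WHILE{$\Omega\neq\varnothing$ \AND $\LBD:=\min_\Omega f<\UBD-\delta$}
    \STATE Let $\hat y$ be the integer part of a minimizer, and solve NLP($\hat y$).
    \IF{a point $\hat x$ is returned}
        \STATE Set $\beta=c^\top\hat x-3\delta/4$ and $\UBD=\min\{\UBD,\,f(\hat x,\hat y)+\delta/4\}$.
        \STATE If $\UBD$ decreased, store $(\hat x,\hat y)$ as the incumbent.
    \ELSE
        \STATE Set $\beta=c_0+3B/2$.
    \ENDIF
    \STATE Optionally, add OA cuts or other valid linear inequalities to $\Omega$.
    \IF{some $(x,\hat y)\in\Omega$ has $f(x,\hat y)<\UBD-\delta$}
        \STATE Compute $s$ as in Subsection~\ref{subsec:cut}, with $\sigma=\delta/2$.
        \STATE Add $c^\top x\geq\beta+s^\top(y-\hat y)$ to $\Omega$.
    \ENDIF
\ENDWHILE
\STATE Return the incumbent, or report infeasibility if there is none.
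\end{algorithmic}
\end{algorithm}
\end{appendices}

\end{document}
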